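# How the Shape of the Solution Set Determines the Size of Universal Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic programs with convex, $L$-Lipschitz integrands, a known convex constraint set in $R^d$ and a compact solution set. Relaxing the slope instead of the optimal value yields a confidence set which covers all solutions simultaneously, with a dimension-free tail bound. If the objective grows with slope $s$ from distance $r/64$ on, this set lies within distance $r$ of the solution set after $O((L/s)^2+(L/s)\ln N)$ observations. Here $N$ is the least number of facets of a polytope between the $r/4$- and the $r$-neighborhood of the solution set. For unconstrained problems with $s\le L/60$ and any prescribed compact convex solution set, we show that no confidence set does better, up to a factor 2 in the radius and a factor $O(\ln 2d)$ in the sample size. For cubes and balls the last factor is an absolute constant. Under weak sharp minima, exact recovery of the solution set can be guaranteed if and only if this set is a polytope.

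**Keywords:** universal confidence sets, convex stochastic programs, weak sharp minima, polytope approximation, sample complexity

**MSC2020:** 90C15, 62F25, 62C20, 52A27

## 1 Introduction

The solution set of a sample average problem usually approaches only a part of the true solution set. Building on Pflug [14], Vogel [22], [23] therefore relaxes the optimal value of the approximate problem and obtains confidence sets which cover all solutions at every sample size. The size of these sets is bounded by means of a uniform concentration inequality and a growth function.

That theory distinguishes solution sets which are single-valued from those which are not. We ask whether it matters *which* set has to be covered. Is a ball of solutions harder to enclose than a cube of solutions, if dimension, Lipschitz constant and growth are the same?

We answer this question for convex $L$-Lipschitz integrands and a known convex constraint set. Let $N$ be the least number of facets of a polytope between the $r/4$- and the $r$-neighborhood of the compact solution set, and let the objective grow with slope $s$ from distance $r/64$ on. Then a sample of order

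$$(L/s)^2+(L/s)\ln N$$

suffices for a confidence set within distance $r$. The construction uses $L$, but neither $s$ nor the solution set. For unconstrained problems with $s\le L/60$, the same order is necessary for distance $r/2$, up to a factor which is $O(\ln 2d)$ and is bounded at most scales. For a cube $\ln N$ is of order $d$. For a ball of radius $R$ in dimension $d\ge2$ it is of order $d\ln(2+R/r)$.

Under growth of order $\delta>1$ our sets have the rate $n^{-1/(2(\delta-1))}$, whereas relaxing the optimal value cannot in general improve on $n^{-1/(2\delta)}$. For $\delta=1$ every polytope is recovered exactly. For every other compact convex set there is a problem in which exact recovery fails at all sample sizes.

The closest results known to us are the following. Shapiro and Homem-de-Mello [17] prove finite convergence of sample solutions for a unique sharp minimum, and for polyhedral problems with finitely many scenarios. Tian and Royset [21] extend finite identification to integrands satisfying a separability or definability condition. The uniform law they use may fail for convex integrands [20]. For convex problems, our result replaces such conditions on the integrand by a condition on the solution set, and shows that this condition cannot be weakened.

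Carmon, Livni and Yehudayoff [6] show that, on the unit ball with $L=1$, all sample minimizers are $\eta$-optimal after $\tilde O(d/\eta+1/\eta^2)$ observations. To obtain distance $r$ from this, one has to take $\eta$ of order $sr$, which costs powers of $1/r$. Takatsu and Kuchibhotla [19] construct dimension-agnostic confidence sets which cover each solution separately. To our knowledge, neither the dependence on the shape of the solution set nor the dichotomy for exact recovery has been observed before.

Several of our tools are borrowed. The splitting of the integrand at a solution is used in [6] and [11]. Its consequence for non-unique solutions goes back to [13], see also [17]. The relaxation has the form of Ekeland's principle [9], and related uses of small slopes and linear tilts appear in [7] and [1]. Our lower bounds adapt the randomly deleted points of [16] and [10] to an arbitrary convex set.

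Chapter 2 contains the model and the outer approximation. The facet number is studied in Chapter 3 and used for the inner approximation in Chapter 4. Chapter 5 gives the lower bounds and the criterion for exact recovery. Three examples follow in Chapter 6.

## 2 Universal confidence sets

Let $\Gamma_0\subset R^d$ be nonempty, closed and convex, and let $Z,Z_1,Z_2,\dots$ be i.i.d. on a complete probability space. The problem

$$(P_0)\quad \min_{x\in\Gamma_0}f_0(x),\qquad f_0(x)=\mathrm Ef(x,Z),$$

has optimal value $\Phi_0$ and solution set $\Psi_0$. It is approximated by

$$(P_n)\quad \min_{x\in\Gamma_0}f_n(x),\qquad f_n(x)=\frac1n\sum_{i=1}^nf(x,Z_i).$$

Throughout we assume:

**(A)** $f(\cdot,z)$ is convex and $L$-Lipschitz on $R^d$, $f(x,\cdot)$ is measurable, $\mathrm E|f(0,Z)|<\infty$, and $\Psi_0$ is nonempty and compact.

A set $C_n$, depending measurably on the observed functions $f(\cdot,Z_i)$, $i\le n$, is a *universal confidence set to the level* $\alpha$ if $P\{\Psi_0\subset C_n\}\ge1-\alpha$ for all problems satisfying (A) with the given $\Gamma_0$ and $L$.

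We use the Euclidean norm and write $U_rX=\{x:\operatorname{dist}(x,X)<r\}$ for $r>0$, and $U_0X=X$. The letters $c$, $C$ denote positive absolute constants, which may change from line to line. Growth is described by the following condition, where $\rho\ge0$ and $0<s\le L$.

**(Gr-$\rho$,$s$)** $f_0(x)-\Phi_0\ge s\operatorname{dist}(x,\Psi_0)$ for all $x\in\Gamma_0$ with $\operatorname{dist}(x,\Psi_0)\ge\rho$.

For $\rho>0$, convexity shows that it suffices to check this at distance $\rho$. For $\rho=0$ the condition defines weak sharp minima [5].

For $\varepsilon>0$ put $\kappa_{n,\varepsilon}=(1+\varepsilon)L/\sqrt n$ and

$$\Psi_{n,\varepsilon}:=\{x\in\Gamma_0:\ f_n(x)\le f_n(y)+\kappa_{n,\varepsilon}|x-y|\ \ \forall y\in\Gamma_0\}.$$

This set consists of the solutions of all problems which arise from $(P_n)$ by adding a linear function of norm at most $\kappa_{n,\varepsilon}$.

**Lemma 1 (Decomposition)** *There are a function $h$ and random vectors $\xi_n$ with the following properties. Almost surely $h(\cdot,Z)$ is convex, $3L$-Lipschitz, nonnegative on $\Gamma_0$ and zero on $\Psi_0$. Its mean is $h_0:=f_0-\Phi_0$, and its sample mean $h_n$ satisfies*

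$$f_n(x)-f_n(y)=h_n(x)-h_n(y)+\langle\xi_n,x-y\rangle. \tag{1}$$

*Moreover, $P\{|\xi_n|>\kappa_{n,\varepsilon}\}\le e^{-\varepsilon^2/2}$.*

**Proof.** Fix $x_0\in\Psi_0$ and $a\in\partial f_0(x_0)$ with $\langle a,x-x_0\rangle\ge0$ on $\Gamma_0$. By the interchange rule for subdifferentials of convex integrands [15], $a=\mathrm Eg(Z)$ for a measurable selection $g(z)\in\partial f(x_0,z)$. Note that $|g|\le L$. Put

$$h(x,z)=\big[f(x,z)-f(x_0,z)-\langle g(z),x-x_0\rangle\big]+\langle a,x-x_0\rangle$$

and $\xi_n=\frac1n\sum_i g(Z_i)-a$. Then (1) holds, and both summands of $h$ are nonnegative on $\Gamma_0$. On $\Psi_0$ the mean of $h$ is zero. Hence $h(\cdot,Z)$ vanishes almost surely on a countable dense subset of $\Psi_0$, and so on all of $\Psi_0$.

Finally, $\mathrm E|\xi_n|\le L/\sqrt n$, and changing one observation changes $|\xi_n|$ by at most $2L/n$. The bounded differences inequality gives the tail bound. □

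**Theorem 1 (Outer Approximation of the Solution Set)** *Assume that (A) is satisfied. Then for all $n$ and $\varepsilon>0$*

$$P\{\Psi_0\setminus\Psi_{n,\varepsilon}\ne\emptyset\}\le e^{-\varepsilon^2/2}.$$

**Proof.** Let $|\xi_n|\le\kappa_{n,\varepsilon}$. For all $x\in\Psi_0$ and $y\in\Gamma_0$, (1) gives $f_n(x)-f_n(y)\le\langle\xi_n,x-y\rangle\le\kappa_{n,\varepsilon}|x-y|$. □

Thus covering all solutions requires no uniform convergence. The shape of $\Psi_0$ enters only when non-solutions have to be excluded.

## 3 The facet number

Let $\Psi\subset R^d$ be nonempty, compact and convex, with diameter $D$, support function $\sigma$ and metric projection $\pi$. For a unit vector $u$ put

$$\varphi_u(x)=\langle u,x\rangle-\sigma(u).$$

This affine function is nonpositive on $\Psi$ and satisfies $\varphi_u\le\operatorname{dist}(\cdot,\Psi)$.

Let $0<\theta<1$ and $r\ge0$. We call a set $G$ of unit vectors *$(\theta,r)$-separating* if every $x\notin U_r\Psi$ satisfies

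$$\varphi_u(x)\ge\theta\operatorname{dist}(x,\Psi)\quad\text{for some }u\in G.$$

Let $N_\theta(\Psi,r)$ be the least cardinality of such a set. We write

$$N(\Psi,r)=N_{1/4}(\Psi,r),\qquad \ell(r)=\ln N(\Psi,r).$$

These functions are non-increasing in $r$.

For $r>0$ it suffices to check the condition at distance exactly $r$. Indeed, let $x$ have distance $t>r$ and put $x_1=\pi x+\frac rt(x-\pi x)$. Then $\varphi_u(x)\ge\frac tr\varphi_u(x_1)$, because $\varphi_u(\pi x)\le0$. Passing between $G$ and the polytope $\{\varphi_u\le r/4\ \forall u\in G\}$, we see that $N(\Psi,r)$ is the least number of facets of a polytope between the closed $r/4$- and $r$-neighborhoods of $\Psi$.

**Lemma 2 (Size of the Facet Number)**

*(i) $N(\Psi,r)\ge\max\{2,e^{d/32}\}$.*

*(ii) $N(\Psi,r)\le(4+3D/r)^d$ for $r>0$.*

*(iii) If $\Psi$ is a polytope with $F$ nonempty faces, itself included, then $N(\Psi,0)\le3^dF$.*

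*(iv) If $\Psi$ is a ball of radius $R$, $d\ge2$ and $r>0$, then $N(\Psi,r)\ge(R/2r)^{(d-1)/2}$.*

**Proof.** For $x\notin\Psi$ write $x=\pi x+tv$ with $|v|=1$. Every unit vector $v$ occurs in this way, with every $t>0$.

(i) We have $\varphi_u(x)\le t\langle u,v\rangle$. Hence the caps $\{v:\langle u,v\rangle\ge1/4\}$, $u\in G$, cover the sphere. One cap is not enough, and each has normalized measure at most $e^{-d/32}$ [2, Lemma 2.2].

(ii) If $|u-v|\le\eta$, then $\varphi_u(x)\ge t-\eta(t+D)$. So an $\eta$-net of the sphere with $\eta=3r/(4(r+D))$ is separating. It can be chosen with at most $(1+2/\eta)^d$ points.

(iii) For each face take a 1-net, with at most $3^d$ points, of the unit vectors in its normal cone. If $u$ and $v$ are both normal at $\pi x$ and $|u-v|\le1$, then $\varphi_u(x)=t\langle u,v\rangle\ge t/2$.

(iv) Center the ball at $0$. If $\varphi_u((R+r)v)\ge0$, then $|u-v|^2\le2r/R$. Thus $G$ is a $\sqrt{2r/R}$-net of the sphere. Project it onto $R^{d-1}$ and compare volumes. □

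The choice $\theta=1/4$ is not essential. This follows from a perceptron argument.

**Lemma 3 (Change of the Constant)** *For $r>0$ we have $N(\Psi,2r)\le(N_\theta(\Psi,r)+1)^{4/\theta^2}$.*

**Proof.** Let $G$ be $(\theta,r)$-separating, let $t=\operatorname{dist}(x,\Psi)\ge2r$, and put $\gamma=\theta t/2$ and $x_0=x$. As long as $\operatorname{dist}(x_j,\Psi)\ge t/2$, choose $u_j\in G$ with $\varphi_{u_j}(x_j)\ge\gamma$ and put $x_{j+1}=x_j-\gamma u_j$.

Each step reduces $|x_j-\pi x|^2$ by at least $\gamma^2$. So the process stops after $m\le4/\theta^2$ steps. For $v=\sum_{j<m}u_j$ we have $\gamma|v|=|x-x_m|>t/2$. Subadditivity of $\sigma$ yields

$$\langle v,x\rangle-\sigma(v)\ge\sum_{j<m}\Big(\varphi_{u_j}(x_j)+\gamma\sum_{i<j}\langle u_i,u_j\rangle\Big)\ge m\gamma+\frac\gamma2(|v|^2-m)\ge\frac\gamma2|v|^2 .$$

Hence $\varphi_{v/|v|}(x)>t/4$. There are at most $(|G|+1)^{4/\theta^2}$ possible vectors $v$. □

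## 4 Inner approximation of the solution set

We need a lower bound for $h_n$ on all points at distance $r$ from $\Psi_0$. A net of these points would be too large. Instead we move each point halfway towards a suitable solution, which can only decrease $h_n$. The next lemma shows that, for each facet, $e^{O(d)}$ balls of radius $r/2$ receive all moved points.

**Lemma 4 (Common Midpoints)** *Let $V\subset R^d$ be compact and convex, $y_0\in V$ and $V'=y_0+(V-y_0)/8$. There is a set $T\subset V$ with $|T|\le34^d$ such that for each $y\in V$ some $y'\in V'$ satisfies $(y+y')/2\in T$.*

**Proof.** We work in the affine hull of $V$ and may assume that its dimension $k$ is positive. As in [18], the integral of $\operatorname{vol}(V\cap(z-V))$ over $z\in2V$ equals $(\operatorname{vol}V)^2$. Hence for some $z_0\in V$ the symmetric convex set $S=(V-z_0)\cap(z_0-V)$ has volume at least $2^{-k}\operatorname{vol}V$.

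Choose a maximal family of points $y_i\in V$ for which the sets $y_i+S/16$ are disjoint. These sets lie in a translate of $\frac{17}{16}V$, so there are at most $34^k$ of them.

Put $z'=y_0+(z_0-y_0)/8$. Then $z'+S/8\subset V'$. By maximality, each $y\in V$ satisfies $y_i-y\in S/8$ for some $i$. The point $y'=z'+y_i-y$ lies in $V'$, and $(y+y')/2=(y_i+z')/2$. Let $T$ consist of the points $(y_i+z')/2$. □

**Lemma 5 (Local Concentration)** *Let $y\in\Psi_0$, $r,m>0$ and $\eta=nm/(4608Lr)$. With probability at least $1-2\cdot4^de^{-\eta}$, every $x\in\Gamma_0$ with $|x-y|\le r/2$ and $h_0(x)\ge m$ satisfies $h_n(x)\ge m/2$.*

**Proof.** On segments starting at $y$ the function $h_n$ is non-decreasing within $\Gamma_0$. So it is enough to consider

$$A=\{x\in\Gamma_0:|x-y|\le r/2,\ h_0(x)=m\}.$$

For $j\ge0$ let $A_j\subset A$ be a $4^{-j}r$-net with at most $(2\cdot4^j)^d$ points. To $x\in A_j$ assign a nearest point $x^-\in A_{j-1}$, and put $x^-=y$ if $j=0$.

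The variable $X=h(x,Z)-h(x^-,Z)$ satisfies $|X|\le b_j:=12Lr4^{-j}$. Since $h\ge0$, we also have $\mathrm EX^2\le b_j\mathrm E|X|\le2mb_j$. Let $\tau_j=\frac m8(3/4)^j$. By Bernstein's inequality, the sample mean of $X$ falls below $\mathrm EX-\tau_j$ with probability at most

$$\exp\big(-n\tau_j^2/(6mb_j)\big)=e^{-\eta(9/4)^j}\le e^{-\eta(1+j)}.$$

We may assume $4^de^{-\eta}\le1/2$, since otherwise there is nothing to prove. Then these probabilities, summed over all $j$ and all $x\in A_j$, total at most $2\cdot4^de^{-\eta}$. Outside the exceptional event, telescoping gives $h_n\ge m-\sum_j\tau_j=m/2$ on every $A_j$, and by continuity on $A$. □

**Theorem 2 (Inner Approximation of the Solution Set)** *Assume that (A) and (Gr-$\rho$,$s$) are satisfied, $r\ge16\rho$ and $\kappa_{n,\varepsilon}<s/32$. Then the relation*

$$\Psi_0\subset\Psi_{n,\varepsilon}\subset U_r\Psi_0$$

*holds with probability at least*

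$$1-e^{-\varepsilon^2/2}-2\cdot136^d\,N(\Psi_0,r)\exp\Big(-\frac{ns}{10^5L}\Big). \tag{2}$$

**Proof.** First let $r>0$, and let $G$ be a smallest $(1/4,r)$-separating set for $\Psi_0$. For $u\in G$ apply Lemma 4 to

$$V_u=\{y\in\Psi_0:\varphi_u(y)\ge-r\},$$

with a point $y_0\in\Psi_0$ at which $\varphi_u$ vanishes. Then $\varphi_u\ge-r/8$ on $V_u'$. Call the resulting finite set $T_u$. We apply Lemma 5 with $m=sr/16$ at all points of all $T_u$. The total probability of failure is at most the last term of (2). Suppose that no failure occurs.

Let $x\in\Gamma_0$ have distance $r$ from $\Psi_0$, and choose $u\in G$ with $\varphi_u(x)\ge r/4$. Then $\pi x\in V_u$. Hence there is $y'\in V_u'$ with $y:=(\pi x+y')/2\in T_u$. The point $x'=(x+y')/2\in\Gamma_0$ satisfies

$$|x'-y|=r/2,\qquad \operatorname{dist}(x',\Psi_0)\ge\varphi_u(x')\ge r/16\ge\rho .$$

Therefore $h_0(x')\ge m$, and so $h_n(x')\ge m/2$. Since $h_n(y')=0$, convexity gives $h_n(x)\ge2h_n(x')\ge m$. Using convexity once more, along segments starting at $\pi x$, we obtain

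$$h_n(x)\ge\tfrac s{16}\operatorname{dist}(x,\Psi_0)\qquad\forall x\in\Gamma_0\setminus U_r\Psi_0. \tag{3}$$

If $r=0$, then $\rho=0$. The events (3) decrease as $r\downarrow0$, and $N(\Psi_0,r)\le N(\Psi_0,0)$. Hence the probability bound for (3) holds for $r=0$ as well.

Now let also $|\xi_n|\le\kappa_{n,\varepsilon}$, so that $\Psi_0\subset\Psi_{n,\varepsilon}$. For $x\in\Psi_{n,\varepsilon}$, (1) with $y=\pi x$ gives $h_n(x)\le2\kappa_{n,\varepsilon}\operatorname{dist}(x,\Psi_0)$. Because of (3), this forces $x\in U_r\Psi_0$. □

By Lemma 2(i), the last term of (2) is at most $\exp(160\,\ell(r)-ns/(10^5L))$, where $\ell$ refers to $\Psi_0$. This gives the following sample size.

**Corollary 2.1** *Assume (A) and (Gr-$\rho$,$s$), and let $r\ge16\rho$, $0<\alpha<1$ and $\varepsilon=\sqrt{2\ln(2/\alpha)}$. Then $\Psi_0\subset\Psi_{n,\varepsilon}\subset U_r\Psi_0$ with probability at least $1-\alpha$ as soon as*

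$$n\ge C\Big[\Big(\frac Ls\Big)^2\ln\frac2\alpha+\frac Ls\,\ell(r)\Big].$$

**Corollary 2.2** *Assume (A), and let $f_0-\Phi_0\ge c_1\operatorname{dist}(\cdot,\Psi_0)^\delta$ on $\Gamma_0$ near $\Psi_0$, where $0<c_1\le L$ and $\delta\ge1$. Fix $\varepsilon>0$. For large $n$ we have $\Psi_0\subset\Psi_{n,\varepsilon}\subset U_{\beta_n}\Psi_0$ with probability at least $1-2e^{-\varepsilon^2/2}$, where*

$$\beta_n=16\,(33\kappa_{n,\varepsilon}/c_1)^{1/(\delta-1)}\ \text{ if }\delta>1,\qquad \beta_n=D\,e^{-c\,nc_1/(Ld)}\ \text{ if }\delta=1 .$$

**Proof.** For $\delta>1$ take $s=33\kappa_{n,\varepsilon}$ and $\rho=\beta_n/16$. By Lemma 2(ii), $\ell(\beta_n)=O(\ln n)$, whereas $ns/L\ge\sqrt n$.

For $\delta=1$ take $s=c_1$ and $\rho=0$. Then $\ell(\beta_n)\le d\ln7+c\,ns/L$ by Lemma 2(ii), or by Lemma 2(iii) if $D=0$. Choose $160c=1/(2\cdot10^5)$.

In both cases the last term of (2) tends to zero. □

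## 5 Lower bounds and exact recovery

In this chapter $\Gamma_0=R^d$, unless stated otherwise, and $\Psi$ is a given nonempty compact convex set.

All our hard problems but two come from one construction. Take finitely or countably many points $w_j\notin\Psi$, $j\ge1$, and numbers $p\in(0,1]$, $q\in(0,1)$. For a set $S$ of indices put

$$\Psi_S=\operatorname{conv}(\Psi\cup\{w_j:j\in S\}).$$

Under the law $Q_0$ an observation is *active* with probability $p$. An inactive observation is the zero function. An active one is $L\operatorname{dist}(\cdot,\Psi_S)$, where $S$ contains each index independently with probability $q$. The law $Q_j$ arises when $S$ is replaced by $S\cup\{j\}$.

The objective vanishes on $\Psi$ under $Q_0$, and on $\Psi_{\{j\}}$ under $Q_j$. If there are finitely many points, these are the solution sets, because $S=\emptyset$ has positive probability. We use the same symbols for the laws of $n$ observations.

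**Lemma 6 (Indistinguishability)** *If there are at least $M$ points, then for every event $A$ and every $m\ge0$*

$$\frac1M\sum_{j=1}^MQ_j(A)\le Q_0(A)+P\{\operatorname{Bin}(n,p)>m\}+\frac1{2\sqrt{Mq^m}} .$$

**Proof.** We may reveal which observations are active, together with their index sets. The active positions have the same distribution under all laws. Condition on them, and let their number be $k\le m$.

The density of $Q_j$ with respect to $Q_0$ is $q^{-k}$ if $j$ lies in all $k$ index sets, and zero otherwise. Under $Q_0$ these densities are independent, with mean 1 and variance at most $q^{-m}$. So their average has $L^1$-distance at most $(Mq^m)^{-1/2}$ from 1. □

Next we choose many points of which only a few can be cut off from $\Psi$ at the same time. Reweighting and $\varepsilon$-nets were applied to polytope approximation in [8] and [4]. We use the $\varepsilon$-net theorem in the following form [12, Theorem 10.2.4]: for a set system of VC-dimension at most $v\ge2$ on a finite probability space and $\tau\ge2$, some set of at most $Cv\tau\ln\tau$ points meets all members of measure at least $1/\tau$.

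For $\rho>0$ let

$$\Lambda=\ell(\rho)/\ell(64\rho)\ge1 .$$

**Lemma 7 (Hidden Points)** *Let $\ell:=\ell(64\rho)$ exceed a suitable absolute constant, and let $G$ be a smallest $(1/4,\rho)$-separating set. Then there are $M\ge\max\{10^4,e^{c\ell}\}$ points $w_j$ at distance $32\rho$ from $\Psi$ and an integer $1\le k\le C\min\{d,\Lambda\}$ such that, for each $u\in G$, at most $k$ indices satisfy $\varphi_u(w_j)>\rho/8$.*

**Proof.** Let $W$ be the compact set of points at distance $32\rho$. Choose a finite set $G_0$ of unit vectors such that every $\varphi_u$ differs on $W$ by at most $\rho/16$ from some $\varphi_{u_0}$, $u_0\in G_0$. Put

$$I(w)=\{u\in G_0:\varphi_u(w)>\rho/16\},\qquad \tau=\exp(2^{-21}\ell).$$

A set which meets all $I(w)$, $w\in W$, is $(2^{-9},32\rho)$-separating. By Lemma 3 it has at least $\tau^2-1$ elements.

The sets $I(w)$ are cut out of the points $(u,\sigma(u))\in R^{d+1}$ by half-spaces, so their VC-dimension is at most $d+2$. Since $d\le32\ell$ and $\ell$ is large, $C(d+2)\tau\ln\tau<\tau^2-1$. By the $\varepsilon$-net theorem, every probability measure on $G_0$ therefore gives mass less than $1/\tau$ to some $I(w)$.

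There are only finitely many distinct sets $I(w)$. The minimax theorem for matrix games thus provides a finitely supported probability measure $\nu$ on $W$ with $\nu\{w:u\in I(w)\}\le1/\tau$ for all $u\in G_0$. Consequently

$$\nu\{w:\varphi_u(w)>\rho/8\}\le1/\tau\quad\text{for all unit vectors }u. \tag{4}$$

Draw $M=\lfloor\sqrt\tau\rfloor$ points independently from $\nu$. We show that each of two values of $k$ succeeds with positive probability. The lemma follows by taking the smaller one.

Let $k=\lceil2^{22}\Lambda\rceil$. By (4), the probability of failure is at most

$$|G|(M/\tau)^{k+1}\le e^{\Lambda\ell}\tau^{-(k+1)/2}<1 .$$

Now let $k=2d+2$. Suppose that $k+1$ of the points satisfy $\varphi_u>\rho/8$ for some $u$, and let $H$ be their convex hull. The shortest vector $z$ of $H-\Psi$ has $|z|>\rho/8$, and $v=z/|z|$ satisfies $\varphi_v\ge|z|$ on $H$. By Carathéodory's theorem, $z$ is already the shortest vector obtained from the hull of some $d+1$ of these points. So these $d+1$ points determine $v$, and the other $k-d$ points fall into $\{\varphi_v>\rho/8\}$. By (4) and a union bound over ordered tuples, this has probability at most

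$$M^{k+1}\tau^{-(k-d)}\le\tau^{-1/2}<1. \qquad □$$

**Theorem 3 (Lower Bound for a Given Solution Set)** *Let $\rho>0$ and $0<s\le L/60$, and let $C_n$ be a universal confidence set to the level $0.1$. Assume that*

$$P\{C_n\subset U_{32\rho}\Psi\}\ge0.9$$

*for every problem with solution set $\Psi$ which satisfies (A) and (Gr-$\rho$,$s$). Then*

$$n\ge c\Big[\Big(\frac Ls\Big)^2+\frac Ls\cdot\frac{\ell(64\rho)}{\ln(2\min\{d,\Lambda\})}\Big].$$

**Proof.** Put $b=32\rho$ and $A=\{C_n\not\subset U_b\Psi\}$. It suffices to bound $n$ by each of the two terms separately.

*First term.* Fix a unit vector $e$, let $Z\in\{-1,1\}$, and put

$$f(x,Z)=s\operatorname{dist}(x,\Psi)+\tfrac L2(\operatorname{dist}(x,\Psi)-b)_++\tfrac L4Z\langle e,x\rangle .$$

If $\mathrm EZ=0$, the solution set is $\Psi$ and the growth condition holds. Hence $A$ has probability at most $0.1$.

If $\mathrm EZ=-8s/L$, the minimum of $f_0$ over the points at distance $t$ from $\Psi$ equals $-2s\sigma(e)-st+\frac L2(t-b)_+$. So all solutions have distance $b$, and $A$ has probability at least $0.9$.

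The Kullback–Leibler divergence per observation is at most $64s^2/L^2$. Pinsker's inequality gives $n>L^2/(64s^2)$.

*Second term.* We may assume that $\ell(64\rho)$ is large, since otherwise this term is dominated by the first. Use the points of Lemma 7 with $p=60s/L$ and $q=1/(k+1)$.

We show that $Q_0$ and all $Q_j$ satisfy (Gr-$\rho$,$s$). Let $t=\operatorname{dist}(x,\Psi_{\{j\}})\ge\rho$. For $0\le\lambda<1$ the point $(x-\lambda w_j)/(1-\lambda)$ has distance at least $t/(1-\lambda)$ from $\Psi$. Since $G$ is separating,

$$\max_{u\in G}\big[\varphi_u(x)-\lambda\varphi_u(w_j)\big]\ge t/4 .$$

By continuity this also holds for $\lambda=1$. For each $u$, the $\lambda\in[0,1]$ at which the bracket is less than $t/4$ form an interval. These intervals have empty intersection. By Helly's theorem on the line, two vectors $u_1,u_2\in G$ already suffice in the maximum, simultaneously for all $\lambda$.

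With probability at least $(1-q)^{2k}\ge e^{-2}$, the set $S$ contains no index $i\ne j$ with $\varphi_{u_1}(w_i)>\rho/8$ or $\varphi_{u_2}(w_i)>\rho/8$. In this case every $y\in\Psi_{S\cup\{j\}}$ has the form $\lambda w_j+(1-\lambda)y'$ with $\varphi_{u_1}(y'),\varphi_{u_2}(y')\le\rho/8$. For one $u\in\{u_1,u_2\}$ we obtain

$$|x-y|\ge\varphi_u(x)-\varphi_u(y)\ge t/4-\rho/8\ge t/8 .$$

Hence $f_0(x)\ge pLt/(8e^2)\ge st$. For $Q_0$ the same argument applies with $\lambda=0$ and a single vector $u$.

It follows that $Q_0(A)\le0.1$. On the other hand $Q_j(A)\ge0.9$, because $w_j$ is a solution under $Q_j$. Suppose that $20np\ln(k+1)\le\frac12\ln M$. Then, for $m=20np$, both error terms in Lemma 6 are at most $0.05$, which is a contradiction. Thus

$$n>\frac{\ln M}{40p\ln(k+1)},$$

and Lemma 7 completes the proof. □

Corollary 2.1 with $r=64\rho$ and Theorem 3 contain the same number $\ell(64\rho)$. If $\Lambda$ is bounded, they match up to absolute constants even for the same radius $32\rho$, since $\ell(32\rho)\le\Lambda\,\ell(64\rho)$.

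This is the typical case. Let $D>0$ and consider the scales $\rho=2^{-j}D$, $j=1,\dots,J$. The product of the corresponding values of $\Lambda$ telescopes, and by Lemma 2(i), (ii) it is at most $(CJ)^6$. So $\Lambda\le2$ at all but $O(\ln 2J)$ of these scales. We do not know whether the factor $\ln(2\min\{d,\Lambda\})$ is needed at the remaining ones.

The alternatives $Q_j$ satisfy the growth condition too. Therefore knowledge of the growth function, as assumed in [22], does not remove the second term. This yields the minimax rate for estimating solution sets.

**Corollary 3.1** *Let $d\ge2$, $0<s\le L/60$ and $D\ge64\rho>0$. Consider all problems which satisfy (A), (Gr-$\rho$,$s$) and $\operatorname{diam}\Psi_0\le D$. The least $n$ for which some estimator has Hausdorff distance less than $16\rho$ from $\Psi_0$, with probability at least $0.9$ for each of these problems, is up to absolute constants*

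$$(L/s)^2+(L/s)\,d\ln(D/\rho).$$

**Proof.** The upper bound follows from Corollary 2.1 and Lemma 2(ii).

For the first term of the lower bound take $f(x,Z)=L|x-Z|$, where $Z$ takes two values at distance $32\rho$ with probabilities $(1\pm s/L)/2$. The more likely value is the unique solution, and (Gr-$0$,$s$) holds. Interchanging the two probabilities gives divergence at most $3s^2/L^2$, and Pinsker's inequality applies.

For the second term let $\Psi$ be a ball of radius $D/4$. By Lemma 2, $\ell(\rho)$ and $\ell(64\rho)$ are both of order $d\ln(D/\rho)$. All $Q_j$ belong to the class considered. Repeat the second part of the preceding proof, with $A$ the event that the estimator is not contained in $U_{16\rho}\Psi$. □

We turn to exact recovery. Banakh and Hetman [3, Theorem 1.1] proved that a closed convex set $\Psi\subset R^d$ which is not polyhedral *hides* an infinite set. This means that there are distinct points $w_1,w_2,\ldots\notin\Psi$ such that every segment $[w_i,w_j]$, $i\ne j$, meets $\Psi$.

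**Theorem 4 (Exact Recovery)** *Let $0<s<L$.*

*(i) Let $\Gamma_0$ be any closed convex set. Assume that (A) and (Gr-$0$,$s$) are satisfied and that $\Psi_0$ is a polytope with $F$ nonempty faces. If $\kappa_{n,\varepsilon}<s/32$, then with probability at least*

$$1-e^{-\varepsilon^2/2}-2\cdot408^dF\,e^{-ns/(10^5L)}$$

*we have $\Psi_{n,\varepsilon}=\Psi_0$, and the solution set of $(P_n)$ is a nonempty face of $\Psi_0$. For $\varepsilon=2\sqrt{\ln n}$, both statements hold almost surely for all large $n$.*

*(ii) Let $\Gamma_0=R^d$, and assume that $\Psi$ is not a polytope. Then there is a problem with solution set $\Psi$, satisfying (A) and (Gr-$0$,$s$), such that for every $n$ and every universal confidence set to the level $\alpha$*

$$P\{C_n\subset\Psi\}\le\alpha .$$

*This remains true if coverage is required only for problems satisfying (Gr-$0$,$s$). Moreover, for every $n$, $(P_n)$ almost surely has solutions outside $\Psi$.*

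**Proof.** (i) Apply Theorem 2 with $r=0$ and Lemma 2(iii). On the event used there, (1) and (3) give $f_n(x)>f_n(\pi x)$ for all $x\in\Gamma_0\setminus\Psi_0$. By (1), $f_n$ is affine on $\Psi_0$, so its minimizers form a face. The last assertion follows from the Borel–Cantelli lemma.

(ii) Use an infinite hidden set with $p=1$ and $q=1-s/L$. Let $\Psi'$ denote $\Psi$ under $Q_0$ and $\Psi_{\{j\}}$ under $Q_j$. If $x$ has distance $t>0$ from $\Psi'$, then some closed half-space contains $\Psi'$ and has distance $t$ from $x$. At most one $w_i$ lies outside this half-space, because the segment between two such points would miss $\Psi$. That index is absent from $S$ with probability $1-q$. Hence $f_0(x)\ge(1-q)Lt=st$. So $\Psi'$ is the solution set, and (Gr-$0$,$s$) holds.

The event $\{C_n\not\subset\Psi\}$ has probability at least $1-\alpha$ under every $Q_j$. Lemma 6 with $m=n$ and $M\to\infty$ gives the same bound under $Q_0$. Finally, under $Q_0$ some index $j$ almost surely lies in all $n$ index sets, and then $w_j$ solves $(P_n)$. □

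## 6 Examples

The first example compares our relaxation with the relaxation of the optimal value in [22]. Let $\Gamma_0=[-1,2]$ and $\delta\ge1$, and let $Z=\pm1$ with equal probabilities. Put

$$f(x,Z)=\operatorname{dist}(x,[0,1])^\delta+Zx$$

on $\Gamma_0$, extended linearly outside. Then $\Psi_0=[0,1]$.

Consider any sublevel set of $f_n$, even with a data-dependent level, which comes within distance $1/2$ of both endpoints. Suppose that the sample mean $\bar Z$ is positive. The set contains a point $x\ge1/2$, where $f_n(x)\ge\bar Z/2$. Hence it also contains $-(\bar Z/2)^{1/\delta}$. The case $\bar Z<0$ is symmetric. So the rate of such sets is at best $n^{-1/(2\delta)}$. For $\delta=2$ this is $n^{-1/4}$, whereas Corollary 2.2 gives $n^{-1/2}$. For $\delta=1$ it is $n^{-1/2}$, whereas Theorem 4 gives exact recovery.

The second example returns to the question of the introduction. Let $\Gamma_0=R^d$, $d\ge2$ and $s\le L/60$. A cube has $3^d$ nonempty faces. By Lemma 2, $\ell(r)$ is therefore of order $d$ at all scales, as it is for a single point. For a ball of radius $R$ it is of order $d\ln(2+R/r)$. In both cases $\Lambda$ is bounded by an absolute constant. Under (Gr-$\rho$,$s$), the optimal sample sizes for the radius $32\rho$ are thus of order

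$$\Big(\frac Ls\Big)^2+\frac{Ld}s\quad\text{(point or cube)},\qquad \Big(\frac Ls\Big)^2+\frac{Ld}s\ln\Big(2+\frac R\rho\Big)\quad\text{(ball)}.$$

A cube of solutions, however large, costs only a constant factor more than a unique solution.

The third example shows what replaces exact recovery for a ball of weak sharp minima. Let $\Gamma_0=R^d$, $d\ge2$ and $s\le L/2$, and let $\Psi$ be the ball of radius $R$ around $0$. Put

$$q=1-s/L,\qquad b=\tfrac R8\,(q^n/100)^{2/(d-1)} .$$

Take a maximal $\sqrt{8b/R}$-separated set of unit vectors $v_j$. As in Lemma 2(iv), it has $M\ge(R/8b)^{(d-1)/2}=100q^{-n}$ elements. The points $w_j=(R+b)v_j$ are hidden, because their midpoints have squared norm at most $(R+b)^2(1-2b/R)\le R^2$. With $p=1$, the proof of Theorem 4(ii) shows that (Gr-$0$,$s$) holds.

By Lemma 6, every universal confidence set to the level $0.1$ contains, with $Q_0$-probability at least $0.85$, a point whose distance from $\Psi$ is at least

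$$b\ge10^{-5}R\,e^{-8ns/(Ld)} .$$

Conversely, let $n\ge C(L^2/s^2+Ld/s)$. By the proof of Corollary 2.2, the set $\Psi_{n,\varepsilon}$ with $\varepsilon=\sqrt{2\ln20}$ attains the radius $2R\,e^{-c\,ns/(Ld)}$ with probability at least $0.9$. In this range the optimal worst-case radius is therefore exponentially small, with an exponent of order $ns/(Ld)$.

## References

[1] F. Areces, J.C. Duchi and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

[2] K. Ball. An elementary introduction to modern convex geometry. In: Flavors of Geometry, Cambridge University Press 1997, 1–58.

[3] T. Banakh and I. Hetman. A "hidden" characterization of polyhedral convex sets. *Studia Math.*, 206:63–74, 2011.

[4] H. Brönnimann and M.T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 14:463–479, 1995.

[5] J.V. Burke and M.C. Ferris. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, 31:1340–1359, 1993.

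[6] D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[7] S. Chatterjee, J. Duchi, J. Lafferty and Y. Zhu. Local minimax complexity of stochastic convex optimization. *Adv. Neural Inf. Process. Syst.*, 29, 2016.

[8] K.L. Clarkson. Algorithms for polytope covering and approximation. In: Proc. Workshop on Algorithms and Data Structures, Springer 1993, 246–252.

[9] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.

[10] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *Adv. Neural Inf. Process. Syst.*, 29, 2016.

[11] V. Guigues, A. Juditsky and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optim. Methods Softw.*, 32:1033–1058, 2017.

[12] J. Matoušek. Lectures on Discrete Geometry. Springer, 2002.

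[13] O.L. Mangasarian. A simple characterization of solution sets of convex programs. *Oper. Res. Lett.*, 7:21–26, 1988.

[14] G.C. Pflug. Stochastic optimization and statistical inference. In: Stochastic Programming (A. Ruszczyński, A. Shapiro, eds.), Elsevier 2003, 427–482.

[15] R.T. Rockafellar and R.J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 7:173–182, 1982.

[16] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. In: Proc. Conference on Learning Theory, 2009.

[17] A. Shapiro and T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM J. Optim.*, 11:70–86, 2000.

[18] S.K. Stein. The symmetry function in a convex body. *Pacific J. Math.*, 6:145–148, 1956.

[19] K. Takatsu and A.K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772.

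[20] L. Tian and J.O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.

[21] L. Tian and J.O. Royset. Lipschitzian SLLNs for random functions. arXiv:2607.20411, 2026.

[22] S. Vogel. Universal confidence sets for solutions of optimization problems. Preprint M 06/12, TU Ilmenau, 2006.

[23] S. Vogel. Universal confidence sets – estimation and relaxation. Preprint M 11/12, TU Ilmenau, 2011.
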